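\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\def\A{\mathcal A}
\def\G{\mathcal G}
\def\LL{\mathcal L}
\def\FF{\mathcal F}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\eps{\varepsilon}

\title{On the Corner Layer of a Backward-Forward Parabolic Problem, with Applications to Queues and Active Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stationary density of a reflected process whose velocity is driven by a diffusion, as the coefficient $D$ of an added spatial diffusion tends to zero. A corner layer forms where the velocity is tangent to the wall. We prove that the problem posed for this layer by Dominici and Knessl has a positive solution, unique up to a factor. This one function describes the layer, in a weak sense and along convergent subsequences, for any smooth compact wall in any dimension, provided that the set of tangency is compact and nondegenerate. We then take a half-line or an interval, with coefficients independent of position and a compact driving diffusion, or the half-line with Ornstein--Uhlenbeck input. There we prove that the layer changes the outer solution at order exactly $D^{3/4}$, where formal expansions had given order $D$. For the Markov-modulated queue the change is a translation by $\kappa D^{3/4}$, with a universal constant $\kappa>0$.
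\end{abstract}

\section{Introduction}

Let $a$ and $D$ be positive. Let $F=F_D(x,\xi)$ be the stationary density of the process $dx=(\xi-a)dt+\sqrt{2D}\,dW$, $d\xi=-\xi\,dt+\sqrt2\,dW'$, reflected at $x=0$, where $W$ and $W'$ are independent Brownian motions. It satisfies
\begin{align}
&DF_{xx}+(a-\xi)F_x+F_{\xi\xi}+(\xi F)_\xi=0, && x>0,\ \xi\in\R,\label{pde}\\
&DF_x+(a-\xi)F=0, && x=0,\ \xi\in\R.\label{bc}
\end{align}
This is the heavy traffic limit of a queue fed by many on/off sources \cite{KT}, with $x$ the queue length and $\xi$ the centered number of active sources. For $D=0$ it is the fluid model solved by Knessl and Morrison \cite{KM}. Equation (\ref{pde}) is then forward parabolic for $\xi>a$ and backward parabolic for $\xi<a$, and there is mass on $\{x=0,\ \xi<a\}$. We write $\FF(x,\xi)d\xi$ for the stationary probability of $[0,x]\times d\xi$ in the fluid model, and $F_0=\FF_x$.

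Dominici and Knessl \cite{DK} asked how the elliptic problem approaches the parabolic one. Their formal answer has three parts: an outer expansion $F_0+DF_1+O(D^2)$, a boundary layer of width $D$ for $\xi<a$, and a corner layer where $x=D^{3/4}X$, $\xi=a+D^{1/4}Z$ and $F$ has size $D^{-5/8}$. The corner profile must solve
\begin{equation}
H_{XX}-ZH_X+H_{ZZ}=0\quad(X>0),\qquad H_X-ZH=0\quad(X=0).\label{corner}
\end{equation}
They found the behavior that a solution would need in order to match, and left (\ref{corner}) unsolved.

The same limit occurs for self-propelled particles near a wall \cite{BJPR}. Berlyand, Dang, Jabin and Potomkin \cite{BDJP} justified it for a time-dependent problem in which the velocity always points toward the wall, so that there is no corner. Tzella, Loghin, Needham and Vanneste \cite{TLNV} recently treated active Brownian particles in a channel by matched expansions. They met (\ref{corner}) again, described its far field formally, and also gave the outer error as $O(D)$.

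We shall prove that the corner layer of \cite{DK} exists and is correct, and that it invalidates the outer expansion beyond its first term.

\begin{theorem}\label{queue}
Problem (\ref{corner}) has a positive solution $H$, unique up to a factor. Normalize it as in Theorem \ref{profile}, and let $\kappa\in(0,\infty)$ be the absolute constant (\ref{kappa}). For every $a>0$ the limit $K=\lim_{\xi\uparrow a}(a-\xi)^{-1/2}\FF(0,\xi)$ exists and is positive. As $D\to0$,
\begin{align}
D^{5/8}F_D(D^{3/4}X,a+D^{1/4}Z)&\to K\,H(X,Z),\label{q1}\\
F_D(x,\xi)&=F_0(x-\kappa D^{3/4},\xi)+o(D^{3/4}),\label{q2}
\end{align}
with all derivatives, uniformly on compact subsets of $\{X\ge0\}$ and of $\{x>0\}$ respectively. The stationary queue length $Q_D$ satisfies
\begin{equation}
\E Q_D=\E Q_0+\kappa\,\PP(Q_0>0)\,D^{3/4}+o(D^{3/4}).\label{q3}
\end{equation}
\end{theorem}

Neither phenomenon depends on the exact solvability of the fluid model. Theorem \ref{universal} shows that the same $H$ gives all weak limits of the layer for curved walls and variable coefficients, under the nondegeneracy condition (\ref{nondeg}). Theorem \ref{shift} gives a nonzero $D^{3/4}$ term on an interval, or on a half-line with negative mean drift, for any driving diffusion on a compact connected manifold, when (\ref{nondeg}) holds and the coefficients do not depend on position. It covers the channel of \cite{TLNV}, so the bulk error in their equation (24) is of order $D^{3/4}$. We do not obtain $H$ or $\kappa$ in closed form.

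Several of our tools come from elsewhere. The similarity solution $\omega$ below is the harmonic function of killed integrated Brownian motion \cite{GJW}. Kim and Weidner \cite{KW} proved expansions in terms of $\omega$ for kinetic equations with $D=0$. Our Lemma \ref{outer} is a leading-order result of that kind, and we include a direct proof for our setting. The uniqueness argument for $H$ follows the classical link between recurrence and positive solutions \cite{Pi}. Comparing stationary laws through a Poisson equation is the generator form of Stein's method \cite{BDF}. The shift (\ref{q2}) is analogous to Siegmund's boundary correction for random walks \cite{Si}.

\section{Singular Perturbation Analysis}

Let $\Omega\subset\R^d$ be a domain with smooth compact boundary and inward normal $n$. Let $M$ be a Riemannian manifold without boundary. On $\overline\Omega\times M$ consider the operator with smooth coefficients
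\[
\G_D=D\Delta_q+b(q,\xi)\cdot\nabla_q+\LL,\qquad \LL=\Delta_\xi+V(q,\xi)\cdot\nabla_\xi .
\]
Put $\beta=b\cdot n$ on $\partial\Omega\times M$, $\Sigma=\{\beta=0\}$ and $\Sigma_\pm=\{\pm\beta>0\}$. We always assume that
\begin{equation}
\Sigma\text{ is compact and nonempty, and }\nabla_\xi\beta\ne0\text{ on }\Sigma.\label{nondeg}
\end{equation}
Let $\mu_D$ be a probability measure with a smooth density $F_D$ that solves $\G_D^*F_D=0$ and the no-flux condition $D\partial_nF_D=\beta F_D$. Let $\lambda_D$ be the measure on $\partial\Omega\times M$ with density $DF_D$. Green's formula gives
\begin{equation}
\int\G_D\varphi\,d\mu_D+\int\partial_n\varphi\,d\lambda_D=0,\qquad\varphi\in C^2_c(\overline\Omega\times M).\label{bar}
\end{equation}

By the \emph{flat case} we mean that $\Omega$ is $(0,\infty)$ or $(0,l)$, that $b$ and $V$ depend only on $\xi$, and that one of the following holds. Here $p$ is the invariant density of $\LL$.
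\begin{itemize}
\item[(a)] $M$ is compact and connected, and $\int bp\,d\xi<0$ if $\Omega=(0,\infty)$.
\item[(b)] The problem is (\ref{pde})--(\ref{bc}).
\end{itemize}
In the flat case $\mu_D$ is the stationary law of the reflected diffusion, and its $\xi$-marginal is $p$. We then write $x$ for $q$ and give local formulas at $x=0$. At $x=l$ one replaces $x$ by $l-x$ and $b$ by $-b$.

In general we use the following coordinates near $\Sigma$. We let $x=\operatorname{dist}(q,\partial\Omega)$ and $z=\beta\,|\nabla_\xi\beta|^{-2/3}$, and we let $y$ be the nearest point of $\Sigma$ in $\partial\Omega\times M$. Both $z$ and $y$ are taken constant along the normals to $\partial\Omega$. Set
\[
m=m(y)=|\nabla_\xi\beta(y)|^{2/3},\qquad\rho=(x^2+z^6)^{1/6},\qquad\delta=D^{1/4},
\]
\[
\A_0=z\partial_x+\partial_z^2,\qquad\A_1=\partial_x^2+\A_0 .
\]
We have $\G_Dx=mz+O(\rho^2+D)$, $|\nabla_\xi z|^2=m+O(\rho)$ and $\nabla_qx\cdot\nabla_qz=0$. So for $\varphi=\varphi(x,z)$,
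\begin{equation}
\G_D\varphi=D\varphi_{xx}+m\A_0\varphi+O\bigl((\rho^2+D)|\varphi_x|+|\varphi_z|+(\rho+D)|\varphi_{zz}|\bigr).\label{local}
\end{equation}
We say that $\varphi$ has \emph{degree} $k$ if it is smooth on $\{x\ge0\}\setminus\{0\}$ and $\varphi(r^3x,rz)=r^k\varphi(x,z)$ for $r>0$. In that case
\begin{equation}
\G_D\varphi=m\A_0\varphi+O(\rho^{k-1}+\delta^4\rho^{k-6})\qquad\text{for small }\rho\ge\delta.\label{degree}
\end{equation}

We fix a smooth nondecreasing function $\theta$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. The letters $c,C$ denote positive constants independent of $D$. We use H\"ormander's interior estimates \cite{Ho,Ko}. Their constants are uniform over operators whose coefficients are locally bounded in $C^\infty$ and whose vector fields satisfy the bracket condition uniformly. In particular they remain uniform when an extra term $D\partial_x^2$ tends to zero.

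We consider in turn the problem with $D=0$, the boundary layer, the corner layer, and the effect of the corner on the outer region.

\subsection{Outer Solution}

With $U$ the Tricomi function, let
\begin{equation}
\omega(x,z)=(9x)^{1/6}\begin{cases}U\bigl(-\frac16,\frac23,\frac{z^3}{9x}\bigr),&z\ge0,\\[1mm]
\frac16\,e^{z^3/9x}\,U\bigl(\frac56,\frac23,-\frac{z^3}{9x}\bigr),&z\le0,\end{cases}\qquad\check\omega(x,z)=\omega(x,-z).\label{omega}
\end{equation}
This function has degree $1/2$ and satisfies $\A_0\omega=0$ and $\omega(0,z)=z_+^{1/2}$ \cite{GJW}. We also write $\Sigma_\pm$ for the rays $\{x=0,\ \pm z>0\}$. The differentiation formulas and the large-argument expansion of $U$ \cite[\S\S13.3, 13.7]{DLMF} give two further facts. The functions $\omega$, $\omega_x$ and $\omega_z$ are positive off $\Sigma_-$. Each positive power of $\omega$ is smooth away from the origin and vanishes to infinite order on $\Sigma_-$.

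\begin{lemma}\label{flux}
Let $\bar\omega=\theta(\rho)\omega$. Then $\iint_{x>0}\check\omega_x\,\A_0\bar\omega\,dx\,dz=\pi/6$.
\end{lemma}

\begin{proof}
We have $\A_0^*\check\omega_x=0$, and $\omega\check\omega_x=0$ on $\Sigma_\pm$. For bounded $x$, any product of a derivative of $\omega$ with a derivative of $\check\omega$ decays faster than exponentially in $|z|$. Integration by parts therefore lets us replace $\theta(\rho)$ by $\theta(x)$. The integral becomes $\int\theta'(x)J(x,x)dx$, where
\[
J(s,t)=\int_\R z\,\check\omega_x(s,z)\,\omega(t,z)\,dz .
\]
Scaling gives $J(rs,rt)=J(s,t)$, so the integral equals $J(1,1)$. The equations for $\omega$ and $\check\omega_x$ give $J_s+J_t=0$. Hence $J(1,0)=J(1+t,t)=J(1+1/t,1)$, which tends to $J(1,1)$ as $t\to\infty$. Since $\int_0^\infty z^{3/2}\check\omega(x,z)dz$ is proportional to $x$,
\[
J(1,0)=\int_0^\infty z^{3/2}\check\omega(1,z)\,dz=\frac12\int_0^\infty s^{-1/6}e^{-s}U\bigl(\tfrac56,\tfrac23,s\bigr)ds=\frac{\Gamma(\frac56)\Gamma(\frac76)}{2}=\frac\pi6,
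\]
by the Laplace transform of $U$ in \cite[\S13.10]{DLMF}.
\end{proof}

We need three strict supersolutions. Put
\[
\Psi_k=\omega^{2k}+\eps\rho^k\quad\bigl(k=\tfrac14,\tfrac38\bigr),\qquad
\Psi_{3/4}=\bigl(\max_{\rho\le1}\omega\bigr)^{-1/2}\bigl(\eps\rho^{3/4}-\omega^{3/2}\bigr).
\]
Since $\A_0\omega^s=s(s-1)\omega^{s-2}\omega_z^2$, the term in $\omega$ contributes a nonpositive amount to $\A_0\Psi_k$, and a negative amount off $\Sigma_-$. On $\Sigma_-$ we have $\A_0\rho^k=k(k-1)|z|^{k-2}<0$. By compactness of the arc $\rho=1$ we can fix $\eps>0$ so that
\begin{equation}
\A_0\Psi_k\le-c\rho^{k-2},\qquad\partial_x\Psi_k=0\text{ on }\Sigma_-,\qquad k=\tfrac14,\tfrac38,\tfrac34.\label{Psi}
\end{equation}
Let $T_r=\omega+r^{-1/4}\Psi_{3/4}$. By (\ref{degree}) there is $r_0>0$ such that, for $0<\rho\le r\le r_0$,
\begin{equation}
c\,r^{-1/4}\rho^{3/4}\le T_r\le C\rho^{1/2},\qquad\G_0T_r\le-c\,r^{-1/4}\rho^{-5/4}.\label{Tr}
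\end{equation}

\begin{lemma}\label{outer}
In the flat case, let $(x_t,\xi_t)$ be the diffusion generated by $\G_0$ and let $\tau$ be its exit time from $\Omega\times M$. Let $\phi$ be smooth on $\overline\Omega\times M$ and bounded with all its derivatives, and put
\[
u=u_\phi=\E_{x,\xi}\int_0^\tau\phi(x_t,\xi_t)\,dt .
\]
Then $u$ is smooth up to the boundary except at $\Sigma$, $\G_0u=-\phi$, and $u=0$ on $\Sigma_-$. Away from $\Sigma$, $u$ and its derivatives have polynomial growth. There is a continuous function $\alpha_\phi$ on $\Sigma$ such that, uniformly as $\rho\to0$,
\begin{equation}
\begin{aligned}
u&=\alpha_\phi(y)\,\omega+o(\rho^{1/2}),&\quad u_x&=\alpha_\phi(y)\,\omega_x+o(\rho^{-5/2}),\\
\nabla_\xi u&=\alpha_\phi(y)\nabla_\xi\omega+o(\rho^{-1/2}),&\nabla_\xi^2u&=O(\rho^{-3/2}).
\end{aligned}\label{uexp}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: bounds and smoothness.} On an interval $\E\tau$ is bounded. Indeed, with probability at least $c$ the process $\xi_t$ enters in unit time a fixed ball where $b\ge c$, and stays there long enough to force an exit. On the half-line there is $k(\xi)\ge0$ with $\G_0(x+k)\le-c$. In case (a) we solve $\LL k=\int bp-b$, and in case (b) we take $k=\xi+a\xi^2/4+1/a$. Thus $\E\tau\le C(x+k)$, and $u$ has polynomial growth.

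By the Markov property $\G_0u=-\phi$ in distributions, so $u$ is smooth in the interior. Let $\sigma$ be the exit time from $\{\rho<r_0\}$. It\^o's formula and (\ref{Tr}) give $\E(\tau\wedge\sigma)+\PP(\sigma<\tau)\le CT_{r_0}$. By the strong Markov property,
\begin{equation}
|u|\le C\rho^{1/2}.\label{half}
\end{equation}
The same argument with the barrier $x+\eta\operatorname{dist}(\xi,\xi_0)^2$, $\eta$ small, shows that $u\to0$ at each point $(0,\xi_0)\in\Sigma_-$.

Where $b\ne0$ the equation is parabolic, with $\pm x$ as time. The set $\Sigma_-$ lies at the initial time and $\Sigma_+$ at the final time. Schauder estimates give smoothness up to both. In case (b), near a large value $\xi_0$, the equation is uniformly parabolic with bounded coefficients in the variables $|\xi_0|x$ and $|\xi_0|(\xi-\xi_0)$. Together with translation invariance in $x$, this gives the polynomial bounds on the derivatives.

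\emph{Step 2: blow-up.} Fix $y_0\in\Sigma$, use normal coordinates on $\Sigma$ centered there, and put $\hat u_r(x,z,y')=r^{-1/2}u(r^3x,rz,ry')$. If $\dim M=1$ the variable $y'$ is absent. We use (\ref{half}), Schauder estimates for $z\ne0$, and H\"ormander estimates for $x>0$. They show that $\hat u_r$ is bounded in $C^\infty_{\rm loc}(\{x\ge0,\ \rho>0\})$, uniformly in $y_0$ and in small $r$. Any limit $\hat u$ as $r\to0$ satisfies
\[
m(y_0)\A_0\hat u+\Delta_{y'}\hat u=0,\qquad|\hat u|\le C\rho^{1/2},\qquad\hat u=0\text{ on }\Sigma_- .
\]
By It\^o's formula, $\hat u$ is the expectation of its value at time $t$ along the killed diffusion for this operator. The $y'$ component of that diffusion is an independent Brownian motion. Its laws from two starting points differ by $O(t^{-1/2})$ in total variation, while $\E\rho^{1/2}=O(t^{1/4})$ at time $t$. Letting $t\to\infty$ shows that $\hat u$ does not depend on $y'$.

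Let $\alpha$ be the upper limit of $u/\omega$ as $\rho\to0$ with $z\ge0$ and $y=y_0$. It is finite, since $\omega\ge c\rho^{1/2}$ for $z\ge0$. Take points that realize it, with radii $\rho=r_j\to0$, and let $\hat u$ be a limit of $\hat u_{r_j}$. Then $v=\alpha\omega-\hat u$ is nonnegative for $z\ge0$ and vanishes at some point with $\rho=1$ and $z\ge0$. For $z<0$ we have $|z|v_x=v_{zz}$ and $v(0,z)=0$. The maximum principle for $v+\eta(x-z)$ on bounded $x$-intervals, with $\eta\downarrow0$, gives $v\ge0$ there also.

If the zero of $v$ lies on $\Sigma_+$, the parabolic strong maximum principle gives an interior zero. Interior zeros propagate along $\pm\partial_z$ and $z\partial_x$ \cite{Bo}, and so fill the half-plane. Thus $\hat u_{r_j}\to\alpha\omega$ along a subsequence.

\emph{Step 3: all smaller scales.} The comparison principle for $\G_0$ needs no data on $\Sigma_+$, because $\G_0\varphi\le0$ at a maximum of $\varphi$ located there. We have $\G_0(u-\alpha\omega)=O(\rho^{-1/2})$. So (\ref{Tr}) and (\ref{half}) give $|u-\alpha\omega|\le C_1T_r$ on $\{\rho\le r\}$, with $C_1$ independent of $r$.

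Let $S=1+\eps_1|y|^2/r^2$. On $\{\rho\le r\}$, near $y_0$, the terms of $\G_0(ST_r)$ that contain derivatives of $S$ are at most $C\sqrt{\eps_1}\,S\,r^{-1}\rho^{-1/2}$. For a small fixed $\eps_1$ it follows that $\G_0(ST_r)\le-c\,r^{-1/4}\rho^{-5/4}$.

Given $\eta>0$, choose $L$ with $\eta\eps_1L^2\ge C_1$, and then take $r=r_j$ with $j$ large. We compare $\pm(u-\alpha\omega)$ with $\eta ST_r$ on $\{\rho\le r,\ |y|\le Lr\}$. The inequality holds on $|y|=Lr$ by the choice of $L$, on $\rho=r$ by Step 2, and trivially on $\Sigma\cup\Sigma_-$. So it holds inside. Hence $\rho^{-1/2}(u-\alpha\omega)\to0$ as $(x,z,y)\to(0,0,y_0)$.

This is true at every $y_0$. It follows that $\alpha=\alpha_\phi(y_0)$ is continuous and, by compactness, that the first relation in (\ref{uexp}) is uniform. The others follow from it and the $C^\infty_{\rm loc}$ bounds on $\hat u_r$.
\end{proof}

The proof of (\ref{uexp}) uses only local boundedness of $u$ and the strong Markov property. It therefore applies also to $\PP_{x,\xi}(\tau=\infty)$ on the half-line, whatever the sign of the mean drift.

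\subsection{Boundary Layer}

The barrier $T_r$ has the wrong normal derivative on $\Sigma_+$ for use in (\ref{bar}). We repair this with a layer term. Let $\gamma=\frac12\min m$ and
\[
B=\bigl(1-\theta(x/z^3)\bigr)\,z^{1/2}e^{-\gamma xz/D}\quad(z>0),\qquad B=0\quad(z\le0).
\]
We claim that, after decreasing $r_0$,
\begin{equation}
\G_DB\le C\delta^4\rho^{-11/2}\quad(\delta\le\rho\le r_0),\qquad B_x(0,z)=-\gamma z_+^{3/2}/D.\label{B}
\end{equation}
The second relation is immediate. For the first, note that $z$ and $\rho$ are comparable on the support of $B$, and put $t=xz/D$ and $\Lambda=(z/\delta)^4$. For $x\le z^3$, (\ref{local}) gives
\[
\G_DB\le z^{-3/2}e^{-\gamma t}\bigl[C(1+t^2)-c\Lambda\bigr].
\]
The bracket is positive only if $\Lambda\le C(1+t^2)$, so the right side is at most $Cz^{-3/2}/\Lambda$. For $z^3\le x\le2z^3$ we have $\Lambda\le t\le2\Lambda$, and $|\G_DB|\le Cz^{-3/2}\Lambda^2e^{-\gamma\Lambda}$. This proves (\ref{B}).

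Now set $T=T_r+\delta^{1/4}\Psi_{1/4}+B$. For $\rho\ge R\delta$, with $R$ a large fixed constant, the term $-c\,\delta^{1/4}\rho^{-7/4}$ from (\ref{Psi}) absorbs the errors $C\delta^4\rho^{-11/2}$ from $\omega$ and $B$. Likewise $B_x$ dominates the other terms of $T_x$ on $\Sigma_+$, which are $O(z^{-5/2})$. So for $R\delta\le\rho\le r\le r_0$,
\begin{equation}
c\,r^{-1/4}\rho^{3/4}\le T\le C\rho^{1/2},\qquad\G_DT\le-c\,r^{-3/2},\qquad T_x|_{x=0}\le-c\,z_+^{3/2}/D.\label{T}
\end{equation}
This lets us bound the mass at every scale by the mass in the corner.

\begin{lemma}\label{growth}
Let $A_D=\delta^{-3/2}\mu_D(\rho\le2R\delta)$. There is $r_1>0$ such that, for small $D$,
\begin{equation}
\mu_D(\rho\le s)\le CA_D\,s^{3/2}\quad(\delta\le s\le r_1),\qquad\int_{2R\delta\le z\le r_1}z^{3/2}\,d\lambda_D\le CA_D\,D.\label{grow}
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{T}) there are constants $c_0,c_1\in(0,1)$ with the following property. If $2R\delta/c_1\le r\le r_0$ and $t=c_0r^{1/2}$, then $T\ge2t$ on $\rho=r$ and $T\le t/2$ for $R\delta\le\rho\le c_1r$. In (\ref{bar}) take
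\[
\varphi=t^3+\theta(\rho/R\delta)\bigl[(t-T)_+^3-t^3\bigr]\quad(\rho\le r),\qquad\varphi=0\quad\text{elsewhere}.
\]
For $\rho\ge2R\delta$, convexity and (\ref{T}) give
\[
\G_D\varphi\ge c\,(t-T)_+^2\,r^{-3/2},\qquad\varphi_x|_{x=0}\ge c\,(t-T)_+^2\,z_+^{3/2}/D .
\]
For $\rho\le2R\delta$, expanding the bracket in powers of $T$ gives $|\G_D\varphi|\le Ct^2\delta^{-3/2}$. There we also have $\varphi_x|_{x=0}\ge0$, because $\rho_x=0$ on $x=0$. Dividing (\ref{bar}) by $t^2$, we obtain
\[
r^{-3/2}\mu_D(2R\delta\le\rho\le c_1r)+D^{-1}\int_{2R\delta\le z\le c_1r}z^{3/2}d\lambda_D\le CA_D .
\]
This gives (\ref{grow}) with $r_1=c_1r_0$, the case $s\le2R\delta$ being trivial.
\end{proof}

\subsection{Corner Layer}

\begin{theorem}\label{profile}
Problem (\ref{corner}) has a positive solution $H\in C^\infty(\{X\ge0\})$ such that
\begin{align}
L^{5/2}H(L^3x,Lz)&\to\check\omega_x(x,z)&&(L\to\infty,\ x>0),\label{match1}\\
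|Z|^{-3/2}H(s/|Z|,Z)&\to e^{-s}&&(Z\to-\infty,\ s\ge0).\label{match2}
\end{align}
Every nonnegative smooth solution, with no condition at infinity, is a multiple of $H$. The constant
\begin{equation}
\kappa=\frac6\pi\left[\iint_{X>0}\omega_x(X,Z)\,H(X,Z)\,dX\,dZ+\int_0^\infty Z^{1/2}H(0,Z)\,dZ\right]\label{kappa}
\end{equation}
is finite and positive.
\end{theorem}

Relations (\ref{match1}) and (\ref{match2}) are the matchings with the outer solution and the boundary layer that were required in \cite{DK}.

\begin{proof}
We work in the variables $(X,Z)$, with $D=m=1$ and $\gamma=\frac12$, and put $P=\Psi_{1/4}+B$. The computations above apply to $\A_1$ with no upper limit on $\rho$, since the remainder in (\ref{local}) is absent. For $\rho\ge R$, with $R$ large, they give
\begin{equation}
\begin{gathered}
\A_1P\le0,\qquad\A_1(\omega-P)\ge0,\qquad P_X(0,Z)\le-cZ_+^{3/2},\\
\A_1(\omega+\Psi_{1/4})\le0,\qquad\A_1\Psi_{3/8}\le0.
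\end{gathered}\label{P}
\end{equation}

\emph{Existence.} Let $C_0=\max_{\rho\le2R}\omega$. The function $h_-=(\omega-P-C_0)_+$ is a subsolution for $\A_1$ in the whole half-plane, and it vanishes on $X=0$. The function $h_+=(\omega+\Psi_{1/4})(X+R^3,Z)$ is a supersolution above it. Solve the Dirichlet problem in $\{X>0,\ \rho<L\}$ with data $h_-$, and let $L\to\infty$ along a subsequence. We obtain a smooth $h$ between $h_-$ and $h_+$, with $\A_1h=0$ and $h(0,Z)=0$. Since $\omega_x\le Cx^{-5/6}$,
\begin{equation}
\omega-B-C(1+\rho)^{1/4}\le h\le\omega+C(1+\rho)^{1/4}.\label{h}
\end{equation}

For $s>0$ the solution $h(X+s,Z)-h(X,Z)$ is nonnegative on $X=0$. By (\ref{h}) it is at least $-C_s(1+\rho)^{1/4}$, because $B$ is bounded for $X\ge s$. Add $\eta\Psi_{3/8}(X+R^3,Z)$, apply the maximum principle, and let $\eta\downarrow0$. This gives $h_X\ge0$. Define
\[
H(X,Z)=h_X(X,-Z).
\]
Differentiating $\A_1h=0$ gives the equation in (\ref{corner}). Evaluating $\A_1h=0$ at $X=0$, where $h_{ZZ}=0$, gives the boundary condition. Since $H\not\equiv0$, the strong maximum principle and Hopf's lemma give $H>0$.

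\emph{Matching.} By (\ref{h}), $L^{-1/2}h(L^3x,Lz)$ is locally bounded and tends to $\omega$ for $x>0$. H\"ormander's estimates then give (\ref{match1}). Extending by zero to $x<0$ and differentiating in $x$, we also get the vague convergence of positive measures on $\{x\ge0\}$,
\begin{equation}
L^{5/2}H(L^3x,Lz)\,dx\,dz\to\check\omega_x\,dx\,dz+(-z)_+^{1/2}\,\delta_0(dx)\,dz,\label{vague}
\end{equation}
where $\delta_0$ is the Dirac mass.

Next consider $L^{-1/2}h(s/L,L+\zeta/L)$ as $L\to\infty$. By (\ref{h}) and Schauder estimates, it has limits $v$ in $C^\infty_{\rm loc}(\{s\ge0\})$. They satisfy $v_{ss}+v_s+v_{\zeta\zeta}=0$, $v(0,\zeta)=0$ and $1-e^{-s/2}\le v\le1$. The maximum principle for bounded solutions in strips forces $v=1-e^{-s}$. This proves (\ref{match2}).

\emph{Uniqueness.} If $G$ satisfies the boundary condition in (\ref{corner}) and $\psi\in C_c^2$, then
\begin{equation}
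\iint\psi\,\A_1^*G=\iint G\,\A_1\psi+\int_{X=0}G\,\psi_X .\label{green}
\end{equation}
Let $H'\ge0$ be another solution. Adding $H$, we may assume $H'>0$. Then $G=\sqrt{HH'}$ satisfies the boundary condition, and $\A_1^*G=-\frac14G\,|\nabla\log(H'/H)|^2$. Take
\[
\psi_L=\bigl(1-\theta(\rho/R)P/L\bigr)_+^3 .
\]
This has compact support and increases to $1$ as $L\to\infty$. By (\ref{P}), $\A_1\psi_L$ and $\partial_X\psi_L|_{X=0}$ are nonnegative for $\rho\ge2R$, and they are $O(1/L)$ for $\rho\le2R$. So (\ref{green}) gives $\iint\psi_LG\,|\nabla\log(H'/H)|^2\le C/L$. Hence $H'/H$ is constant.

\emph{Finiteness of $\kappa$.} We have
\begin{equation}
\iint_{\rho\le L}H\le CL^{3/2}\quad(L\ge1),\qquad\int_0^\infty Z^{3/2}H(0,Z)\,dZ<\infty.\label{Htail}
\end{equation}
The first bound follows from (\ref{h}). For the second, take $G=H$ and $\psi=L\psi_L$ in (\ref{green}), and use (\ref{P}) and Fatou's lemma. Since $0\le\omega_x\le C\rho^{-5/2}$ and $\{\rho\le s\}$ has area $Cs^4$, both integrals in (\ref{kappa}) converge.
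\end{proof}

The amplitude of the layer will be fixed by the identity
\begin{equation}
\iint H\,\A_1\bar\omega+\int_{X=0}H\,\bar\omega_X=\frac\pi6.\label{pair}
\end{equation}
To prove it, note that by (\ref{green}) the left side is unchanged when $\bar\omega$ is replaced by $\theta(\rho/L)\omega$. As $L\to\infty$, the boundary term and the term with $\partial_X^2$ tend to zero by (\ref{Htail}). After scaling, the remaining term is the integral of $\A_0\bar\omega$ against the left side of (\ref{vague}). The function $\A_0\bar\omega$ has compact support and vanishes on $\Sigma_-$. So the limit is $\pi/6$, by Lemma \ref{flux}.

We return to the general operator $\G_D$. Put
\[
\delta_y=(D/m(y))^{1/4},\qquad X=x/\delta_y^3,\qquad Z=z/\delta_y,\qquad\chi=1-\theta(2\rho/r_1).
\]
Let $\tilde\mu_D$ and $\tilde\lambda_D$ be the images under $(X,Z,y)$ of the measures $\delta_y^{-3/2}\mu_D$ and $m^{-1}\delta_y^{-5/2}\lambda_D$, restricted to $\{\rho\le r_1\}$.

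\begin{theorem}\label{universal}
Assume (\ref{nondeg}). Then $A_D$ is bounded as $D\to0$. If $\mu_D\to\mu_0$ vaguely along a sequence, then along that sequence
\[
\tilde\mu_D\to H(X,Z)\,dX\,dZ\,\nu(dy),\qquad\tilde\lambda_D\to H(0,Z)\,dZ\,\nu(dy)
\]
vaguely. Here $\nu$ is the finite nonnegative measure on $\Sigma$ determined by
\begin{equation}
\frac\pi6\int_\Sigma\alpha\,m\,d\nu=-\int\G_0\bigl(\alpha(y)\chi\omega\bigr)\,d\mu_0,\qquad\alpha\in C^\infty(\Sigma).\label{nu}
\end{equation}
It is nonzero if the support of $\mu_0$ meets $\Sigma$.
\end{theorem}

\begin{proof}
Pass to a subsequence on which either $A_D$ is bounded or $A_D\to\infty$. Put $N_D=1$ in the first case and $N_D=A_D$ in the second. By Lemma \ref{growth}, $\tilde\mu_D/N_D$ is locally bounded.

\emph{Step 1: the shape of the limit.} For $\psi\in C_c^\infty(\{X\ge0\})$, insert $m^{-1}\delta_y^{1/2}\alpha(y)\psi(X,Z)$ in (\ref{bar}). Derivatives that fall on $y$ contribute only to the error term, and we get
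\[
\int\bigl(\alpha\,\A_1\psi+O(\delta)\bigr)d\tilde\mu_D+\int\alpha\,\psi_X\,d\tilde\lambda_D=0,
\]
with the error supported in a fixed compact set. Taking $\alpha=1$ and $\psi=X\psi_0$ with $\psi_0\ge0$ shows that $\tilde\lambda_D/N_D$ is also locally bounded. Pass to vague limits, and integrate them in $y$ against a fixed $\alpha\ge0$. The resulting measures $\mu,\lambda$ satisfy $\int\A_1\psi\,d\mu+\int\psi_X\,d\lambda=0$.

Let $\bar\mu$ be the sum of $\mu$ and its reflection in $X=0$. Even test functions give
\[
\Delta\bar\mu=\partial_X\bigl(\operatorname{sgn}(X)\,Z\,\bar\mu\bigr)\quad\text{in }\R^2 .
\]
Elliptic regularity puts $\bar\mu$ successively in $L^{3/2}_{\rm loc}$, $W^{1,3/2}_{\rm loc}$ and $W^{1,2}_{\rm loc}$. So $\mu$ is a weak solution of (\ref{corner}) in $W^{1,2}_{\rm loc}$, and hence a smooth one. By (\ref{green}), $\lambda$ is its trace. By Theorem \ref{profile}, $\mu$ is a multiple of $H$. The factor is a positive linear functional of $\alpha$, so it equals $\int\alpha\,d\nu$ for a finite measure $\nu$. Thus the limits of $\tilde\mu_D/N_D$ and $\tilde\lambda_D/N_D$ have the stated product form.

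\emph{Step 2: the amplitude.} Insert $\alpha\chi\,\theta(\rho/\delta_y)\,\omega=\alpha\chi\,\delta_y^{1/2}\bar\omega(X,Z)$ in (\ref{bar}). By (\ref{local}),
\begin{equation}
\int\alpha m\chi\,\A_1\bar\omega\,d\tilde\mu_D+\int\alpha m\chi\,\bar\omega_X\,d\tilde\lambda_D+\int e_D\,d\mu_D=0.\label{amp}
\end{equation}
Here $e_D=O(\delta^{-1/2})$ for $\rho\le2\delta_y$, and $e_D=\G_0(\alpha\chi\omega)+O(D\rho^{-5/2})$ for $\rho\ge2\delta_y$. In particular $|e_D|\le C(\rho+\delta)^{-1/2}$. Summing (\ref{grow}) over dyadic shells gives
\begin{equation}
\int_{\rho\le\eta}|e_D|\,d\mu_D\le CA_D(\eta+\delta).\label{ui}
\end{equation}
At infinity $\A_1\bar\omega=O(\rho^{-11/2})$. Also $\bar\omega_X(0,Z)$ vanishes for $Z\le1$ and is $O(Z^{-5/2})$ for $Z\ge1$. So (\ref{grow}) controls the tails of the first two integrals in (\ref{amp}). By Step 1 and (\ref{pair}), their sum divided by $N_D$ tends to $\frac\pi6\int\alpha m\,d\nu$.

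Suppose that $A_D\to\infty$. By (\ref{ui}), and because $\mu_D$ has mass one, $N_D^{-1}\int e_D\,d\mu_D\to0$. Hence $\nu=0$. But $\tilde\mu_D/A_D$ gives mass at least $c$ to a fixed compact set, which is a contradiction. So $A_D$ is bounded.

It follows that
\begin{equation}
\mu_0(\rho<s)\le Cs^{3/2},\qquad0<s\le r_1.\label{mu0}
\end{equation}
By (\ref{ui}) the last term of (\ref{amp}) converges, and we obtain (\ref{nu}). This determines $\nu$, so the whole sequence converges. Finally, if $\nu=0$ then $A_D\to0$, and (\ref{grow}) gives $\mu_0(\rho<r_1)=0$.
\end{proof}

\begin{corollary}
For active Brownian particles ($M=S^{d-1}$, $b=\xi$, $V=0$) in any smooth bounded domain of $\R^d$, $d\ge2$, and for small $D$,
\[
c\,D^{3/8}\le\mu_D\bigl(x\le D^{3/4},\ |z|\le D^{1/4}\bigr)\le C\,D^{3/8}.
\]
\end{corollary}

\begin{proof}
Here (\ref{nondeg}) holds with $m=1$. By Theorem \ref{universal} it suffices to show that $\liminf\mu_D(\rho\le s)>0$ for each small $s>0$. With probability at least $c$, the direction $\xi_t$ stays within an angle $\pi/3$ of $\xi_0$ for a time $2\operatorname{diam}\Omega+2$, while the spatial noise stays small. The particle then hits the wall. From there, for a short fixed time $2t_1$, it stays near the hitting point provided that the spatial noise is small, by continuity of the reflection map \cite{LS}. Independently, with probability at least $c$, the direction spends the second half of that time near a fixed tangent vector. So from every starting point the mean time spent in $\{\rho\le s\}$ during a fixed time interval is bounded below. Integrating against $\mu_D$ gives the claim.
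\end{proof}

\subsection{Correction to the Outer Solution}

\begin{theorem}\label{shift}
Assume (\ref{nondeg}) and the flat case. Then $\mu_D$ converges weakly to a probability measure $\mu_0$, which has a smooth density $F_0$ on $\Omega\times M$. There is a function $g$ with $|g|\le CF_0$ such that
\begin{equation}
\int\Phi\,d\mu_D=\int\Phi\,d\mu_0+D^{3/4}\iint g\,\Phi_x\,dx\,d\xi+o(D^{3/4})\label{main}
\end{equation}
for every smooth $\Phi$ on $\overline\Omega\times M$ whose derivatives of positive order are bounded. Moreover
\begin{equation}
D^{-3/4}(F_D-F_0)\to-g_x\quad\text{in }C^\infty_{\rm loc}(\Omega\times M),\qquad g_x\not\equiv0.\label{pointwise}
\end{equation}
On the half-line,
\begin{equation}
\kappa\min_\Sigma|\nabla b|^{-1/2}\,F_0\le g\le\kappa\max_\Sigma|\nabla b|^{-1/2}\,F_0.\label{gbounds}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: moments.} On the half-line, time reversal of the reflection formula shows that $\mu_D$ is the law of
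\begin{equation}
\Bigl(\sup_{t\ge0}\Bigl[\int_0^tb(\hat\xi_s)\,ds+\sqrt{2D}\,W_t\Bigr],\ \hat\xi_0\Bigr),\label{loynes}
\end{equation}
where $\hat\xi$ is the stationary reversed diffusion, with generator $\hat\LL$. Solve $\hat\LL k=\int bp-b$; in case (b), $k=\xi$. The bracket then equals $t\int bp+k(\hat\xi_0)-k(\hat\xi_t)$ plus a martingale with bounded volatility. Hence all moments of $\mu_D$ are bounded uniformly in $D\le1$.

The same is true of $\lambda_D$. To see this, use cutoffs of $x$ in (\ref{bar}), or of $x(1+\xi^2)^j$ in case (b), or use $x(l-x)$ on the interval. So (\ref{bar}) extends to functions that have polynomial growth together with their derivatives.

\emph{Step 2: an exact formula.} Let $\phi=\Phi_x$, $u=u_\phi$ and $w(x,\xi)=\int_0^xu(s,\xi)ds$. By Lemma \ref{outer}, $|u_x|\le Cx^{-5/6}$ and $|\nabla^2_\xi u|\le Cx^{-1/2}$ near $\Sigma$. So $w_x$ is absolutely continuous in $x$, $w$ is $C^2$ in $\xi$, and Green's formula (\ref{bar}) holds for $w$. Integrating $\G_0u=-\phi$ in $x$ gives
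\[
\G_0w=k_\Phi(\xi)-\Phi,\qquad k_\Phi(\xi)=\Phi(0,\xi)+b(\xi)u(0,\xi).
\]
With $n=1$ at $x=0$ and $n=-1$ at $x=l$, we obtain
\begin{equation}
\int\Phi\,d\mu_D=\int k_\Phi\,p\,d\xi+D\int u_x\,d\mu_D+\int n\,u\,d\lambda_D.\label{exact}
\end{equation}
The first term on the right does not depend on $D$.

\emph{Step 3: only the corner contributes.} We split the last two terms of (\ref{exact}) into four regions, and recall that $u=0$ on $\Sigma_-$.

Outside $\{\rho\le r_1\}$ the $\mu_D$ term is $O(D)$ by Step 1. For the $\lambda_D$ term, choose a smooth $\psi(\xi)\ge0$ that dominates $|u(0,\xi)|$ in this region. We can take it supported in $\{b\ge\gamma'\}$ for some $\gamma'>0$, with derivatives of polynomial growth. Then $\varphi=D\psi e^{-\gamma'x/D}$ satisfies $\G_D\varphi\le D|\LL\psi|$ and $\varphi_x(0,\xi)=-\gamma'\psi$, while $\varphi_x$ is exponentially small at the other wall. So (\ref{bar}) gives $\int_{x=0}\psi\,d\lambda_D=O(D)$.

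On $\{L\delta\le\rho\le r_1\}$, with $L\ge2R$, we have $|u_x|\le C\rho^{-5/2}$ and $|u|\le C\rho^{1/2}$. By (\ref{grow}) and the boundedness of $A_D$, this region contributes at most $CD/(L\delta)=CD^{3/4}/L$.

On $\{\rho\le\eta\delta\}$, with $\eta<1$, we use the variables $x/\delta^3$ and $\xi/\delta$. In them $F_D$ solves a uniformly elliptic Robin problem with bounded coefficients on $\{\rho\le2\delta\}$. Local estimates bound $F_D$ on $\{\rho\le\delta\}$, at a given $y$, by $C$ times its mean over $\{\rho\le2\delta,\ |y'-y|\le\delta\}$. Integrating in $y$,
\[
\int_\Sigma\,\sup_{\rho\le\delta}F_D\,dy\le C\delta^{-4}\mu_D(\rho\le2\delta)\le C\delta^{-5/2}.
\]
So this region contributes at most $C\eta^{3/2}D^{3/4}$ to each term.

The remaining region $\{\eta\delta\le\rho\le L\delta\}$ contributes $O(D^{3/4})$, since $\tilde\mu_D$ and $\tilde\lambda_D$ are locally bounded. Thus $\int\Phi\,d\mu_D\to\int k_\Phi p$. With tightness, this shows that $\mu_D$ has a weak limit $\mu_0$, and Theorem \ref{universal} applies to the whole family. By (\ref{uexp}), the contribution of the last region is
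\[
D^{3/4}\left[\int n\,\alpha_\phi m^{1/4}\,\omega_x(X,Z)\,d\tilde\mu_D+\int n\,\alpha_\phi m^{1/4}\,Z_+^{1/2}\,d\tilde\lambda_D+o(1)\right],
\]
with the integrals taken over that region. Let $D\to0$, and then $\eta\to0$ and $L\to\infty$. By (\ref{kappa}),
\begin{equation}
D^{-3/4}\int\Phi\,d(\mu_D-\mu_0)\to\mathcal I(\phi):=\frac{\pi\kappa}6\int_\Sigma n\,\alpha_\phi\,m^{1/4}\,d\nu.\label{I}
\end{equation}

\emph{Step 4: the limit measure.} Along a subsequence $\lambda_D\to\lambda_0$, and (\ref{bar}) holds with $D=0$. Take $\varphi=\eta f(x/\eta)\psi(\xi)$, with $f\in C_c^\infty$ and $f'(0)=1$, and let $\eta\to0$. This gives $\lambda_0=-\beta\mu_0$ on the walls. Since $\lambda_0\ge0$ and $\mu_0(\Sigma)=0$, the wall mass of $\mu_0$ lies on $\Sigma_-$. If $\varphi$ is smooth, with derivatives of polynomial growth, and vanishes on $\Sigma_-$, then the wall terms in (\ref{bar}) cancel. Hence
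\begin{equation}
\iint F_0\,\G_0\varphi\,dx\,d\xi=0,\label{bulk}
\end{equation}
where $F_0$ is the interior part of $\mu_0$, which is smooth by hypoellipticity. The test function is unrestricted on $\Sigma_+$. So $F_0$, extended by zero across $\Sigma_+$, still solves $\G_0^*F_0=0$ there. It is therefore smooth up to $\Sigma_+$ and vanishes on it.

We also have $F_0\not\equiv0$. On the half-line this is because the $\xi$-marginal $p$ charges $\{b>0\}$. On the interval, $F_0\equiv0$ would make the mass on $x=0$ equal to $p\,1_{\{b<0\}}$. Test functions equal to $\psi(\xi)$ near $x=0$ and to $0$ near $x=l$ would give $\LL^*(p\,1_{\{b<0\}})=0$. This contradicts elliptic regularity.

\emph{Step 5: identification of $\mathcal I$.} We claim that
\begin{equation}
\frac\pi6\int_\Sigma\alpha_\phi\,m\,d\nu=\iint\phi\,F_0\,dx\,d\xi.\label{last}
\end{equation}
Choose a smooth $\alpha$ with $|\alpha-\alpha_\phi|\le\eta$, and apply (\ref{bulk}) to $\theta(\rho/r)(u-\alpha\chi\omega)$. By (\ref{uexp}), the terms with derivatives of $\theta$ are at most $(C\eta+o(1))r^{-3/2}$ as $r\to0$. They are supported in $\{\rho\le2r\}$. So (\ref{mu0}) gives
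\[
\Bigl|\iint\bigl(\phi+\G_0(\alpha\chi\omega)\bigr)F_0\Bigr|\le C\eta .
\]
Since $\G_0(\alpha\chi\omega)=0$ on $\Sigma_-$, (\ref{last}) follows from (\ref{nu}) as $\eta\to0$.

The map $\phi\mapsto\alpha_\phi$ is linear and preserves order. Comparing $\pm\phi$ with $\sqrt{\phi^2+\eta}$ and using (\ref{last}), we get
\[
|\mathcal I(\phi)|\le\kappa\,\max_\Sigma m^{-3/4}\iint|\phi|\,F_0 .
\]
Hence $\mathcal I(\phi)=\iint g\phi$ with $|g|\le\kappa\max m^{-3/4}\,F_0$, and (\ref{main}) is proved. On the half-line $n=1$, so for $\phi\ge0$ we also have $\mathcal I(\phi)\ge\kappa\min m^{-3/4}\iint\phi F_0$. As $m^{-3/4}=|\nabla b|^{-1/2}$, this is (\ref{gbounds}).

\emph{Step 6: pointwise convergence and nonvanishing.} By (\ref{main}), $E_D=D^{-3/4}(F_D-F_0)$ tends to $-g_x$ in distributions. Along any sequence it is therefore locally bounded in a Sobolev space of negative order. Also $\G_D^*E_D=-D^{1/4}\partial_x^2F_0$. The uniform H\"ormander estimates give convergence in $C^\infty_{\rm loc}$.

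On the half-line $g\not\equiv0$ by (\ref{gbounds}). On the interval, take $\phi=1$ in (\ref{last}). Since $\alpha_1\ge0$ and $F_0\not\equiv0$, the integral of $\alpha_1\,d\nu$ is positive on at least one wall. Let $f(x)$ be smooth, equal to $1$ near that wall and to $0$ near the other. Then $\phi=-\G_0(fu_1)=f-bf'u_1$ is smooth, and $u_\phi=fu_1$ by It\^o's formula. So $\mathcal I(\phi)\ne0$, and again $g\not\equiv0$.

If $g_x\equiv0$, then $g=g(\xi)$ and $|g(\xi)|\le C\inf_xF_0(x,\xi)$ almost everywhere. This infimum is zero for almost every $\xi$. On the half-line that follows from integrability. On the interval it holds because $F_0=0$ on $\Sigma_+$, which contains $(0,\xi)$ or $(l,\xi)$ whenever $b(\xi)\ne0$. So $g\equiv0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{queue}]
Here $\Sigma$ is the point $(0,a)$, $m=1$ and $z=\xi-a$. By (\ref{loynes}), $\mu_0$ is the stationary law of the fluid model. By (\ref{gbounds}), $g=\kappa F_0$. Then (\ref{pointwise}) gives (\ref{q2}), and (\ref{main}) with $\Phi=x$ gives (\ref{q3}).

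The left side of (\ref{q1}) is the density of $\tilde\mu_D$. It solves an elliptic Robin problem whose coefficients converge smoothly to those of (\ref{corner}). By Theorem \ref{universal} and local elliptic estimates, it converges with all derivatives to $\nu(\Sigma)H$. Taking $\phi=1$ in (\ref{last}) shows that $\nu(\Sigma)>0$.

It remains to show that $\nu(\Sigma)=K$. By (\ref{loynes}), for almost every $(x,\xi)$, $\FF/p$ is the probability that $x-\int_0^t(\hat\xi_s-a)ds$ stays positive forever, given $\hat\xi_0=\xi$. The remark after Lemma \ref{outer}, with $-b$ in place of $b$, gives a constant $K$ such that
\[
\FF=K\check\omega+o(\rho^{1/2}),\qquad F_0=K\check\omega_x+o(\rho^{-5/2}).
\]
At $x=0$ the first relation is the limit that defines $K$. Now apply (\ref{bulk}) to $\theta(\rho/r)\chi\omega$ and let $r\to0$. The terms with derivatives of $\theta$ tend to $\pi K/6$, by Lemma \ref{flux}. The remaining term tends to $-\pi\nu(\Sigma)/6$, by (\ref{nu}). Hence $\nu(\Sigma)=K$.
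\end{proof}

\section{Conclusion}

The corner problem (\ref{corner}) has a single ray of positive solutions, so positivity alone forces the exponents found by matching in \cite{DK}. Under (\ref{nondeg}) the shape of the layer does not depend on the model. The model enters only through the local scale $(D/m)^{1/4}$ and the amplitude $\nu$, which (\ref{nu}) computes from the limit measure.

Although the corner holds mass of order $D^{3/8}$ only, in the flat case it gives the largest correction to the outer solution. For the queue, the new term is a multiple of $\partial_xF_0$. This function solves the homogeneous outer equation and satisfies the half boundary condition for $\xi>a$. Nothing in an expansion in powers of $D$ forces it to appear, and its coefficient (\ref{kappa}) depends on the whole corner solution. This explains how formal matching can miss it.

Two questions remain open. One is whether $H$ or $\kappa$ has a closed form. The other is the $D^{3/4}$ term for curved walls, which we have not proved. Theorem \ref{universal} supplies the corner asymptotics there, but one would also need second derivative estimates, like those that Lemma \ref{outer} gives for $w$, for the Poisson equation of a process that slides along the wall.

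\end{document}
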